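\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\one}{\mathbf 1}
\newcommand{\tI}{t_{\mathrm I}}
\newcommand{\tII}{t_{\mathrm{II}}}

\title{\Large A Phase Transition for Combining Dependent $p$-Values Computed from a Shared Sample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tail approximations for heavy-tailed combination tests usually require a condition on the joint tails of the component $p$-values. This paper determines what happens without such a condition when all $d$ tests use the same $n$ independent observations. We assume that each statistic is a smooth, nondegenerate function of a bounded number of means of bounded variables, that each $p$-value is marginally accurate in relative error, that the level $\alpha$ tends to zero, and that $\log(d/\alpha)=o(n)$. Write $u=\log(1/\alpha)$. If $\log d=o(u)$, the harmonic mean test is asymptotically exact under arbitrary dependence between the tests. For larger $d$, the worst-case correction to its critical value has a phase transition. It is asymptotic to $1+(\log d)/u$ when $\log d\ll\sqrt{nu}$, and to $(\log d)/(2\sqrt{\pi u})$ when $\log d\gg\sqrt{nu}$. The larger order is attained even by standardized sums with exact $p$-values and vanishing pairwise correlations. Empirical likelihood $p$-values for means of bounded vectors avoid the transition: for them, the smaller correction is valid whenever $\log(d/\alpha)=o(n)$.
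\end{abstract}

\noindent\textbf{Keywords:} Arbitrary dependence; Combination test; Harmonic mean $p$-value; Moderate deviation; Phase transition.

\section{Introduction}

Many global tests are built by merging the $p$-values of simpler tests. The classical rules are calibrated under independence, which rarely holds when the component tests use the same subjects. This explains the popularity of the harmonic mean $p$-value (HMP) of \citet{wilson}, the Cauchy combination test (CCT) of \citet{liuxie}, and the half-Cauchy combination test (HCCT) of \citet{lmp}. Their critical values do not involve the dependence structure.

The supporting theory is of two kinds. The first restricts the joint law of the $p$-values, through pairwise normality \citep{liuxie}, quasi-asymptotic independence \citep{gjw}, or multivariate regular variation \citep{cgss,gmww}. The second allows every copula. In that case the critical value of the HMP must be multiplied by a factor asymptotic to $\log d$, where $d$ is the number of tests \citep{vw}.

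\citet{yx} observed that practical $p$-values come from finite samples and are only approximately uniform. They proved a tail approximation under two separate requirements: marginal accuracy in relative error, and negligible pairwise joint tails. For weighted sums they verified the first requirement by a moderate deviation theorem and kept the second as an assumption. That assumption concerns the unknown dependence, and it fails if two of the tests coincide. It is therefore natural to ask what marginal accuracy guarantees by itself.

The answer would be the factor $\log d$ if the copula were unrestricted. However, the $p$-values are regular functions of one sample of $n$ independent observations, and this restricts their copula even when the coordinates of an observation are arbitrarily dependent. Consider the reciprocal of the weighted HMP,
\[
T_n=\sum_{i=1}^d w_i/P_{n,i},
\]
with weights of order $1/d$. Its nominal critical value is $1/\alpha$. Suppose that each component statistic is a smooth, nondegenerate function of a bounded number of means of bounded variables, and that each $p$-value is marginally accurate. Let $\alpha\to0$ and $\log(d/\alpha)=o(n)$. We show that the smallest critical value that is valid under all dependence structures is asymptotic to
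\begin{equation}\label{eq:main}
\begin{cases}
\dfrac1\alpha\Big\{1+\dfrac{\log d}{\log(1/\alpha)}\Big\},&\text{if }\log d\ll\sqrt{n\log(1/\alpha)},\\[3ex]
\dfrac1\alpha\cdot\dfrac{\log d}{2\sqrt{\pi\log(1/\alpha)}},&\text{if }\log d\gg\sqrt{n\log(1/\alpha)}.
\end{cases}
\end{equation}

The first contribution (Theorem~\ref{thm:valid}) is the validity of these critical values. Every hypothesis concerns one test at a time. The same theorem shows that the uncorrected test is asymptotically exact when $\log d=o\{\log(1/\alpha)\}$, whatever the dependence. The proof compares $T_n$ with a mixture of likelihood ratios, to which two sharpened Markov inequalities apply (Theorem~\ref{thm:markov}).

The second contribution (Theorem~\ref{thm:sharp}) is that both lines of \eqref{eq:main} are attained. The worst-case critical value thus jumps by a factor of order $\sqrt{\log(1/\alpha)}$ as $\log d$ passes $\sqrt{n\log(1/\alpha)}$. A jump of this order occurs for ordinary standardized sums with exact $p$-values. Hence the sample size affects the combined test even after the marginal approximation error has been removed.

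The third contribution (Theorem~\ref{thm:el}) is a remedy. If means of bounded vectors are tested by empirical likelihood with chi-square calibration, the first critical value in \eqref{eq:main} remains valid throughout the range $\log(d/\alpha)=o(n)$.

These ranges lie beyond Gaussian approximation. Under arbitrary correlation, \citet{cc} obtain relative Gaussian approximations over rectangles for bounded data when $\log(nd/\alpha)=o(n^{1/3})$; see also \citet{wgz}. Past the exponent $1/3$, even a single skewed sum is not Gaussian in relative error.

Section~2 fixes the notation. Section~3 states the general inequalities, the validity theorem and its converse. Section~4 treats Gaussian and chi-square calibration, and Section~5 concludes. All proofs are in the appendices.

\section{Preliminaries}

For each $n$, let $X_1,\ldots,X_n$ be independent observations in arbitrary measurable spaces. All probabilities are computed under the global null hypothesis. Their laws, the dimension $d\ge1$ and the level $\alpha$ may depend on $n$, and we always assume that $\alpha\to0$. The weights sum to one and satisfy $w_i\ge c_0/d$ for a fixed $c_0>0$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\varphi$ and $\Phi$ for the standard normal density and distribution function. Put
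\[
u=\log(1/\alpha),\qquad H=\log(d/\alpha),\qquad
\tI=\frac{H}{\alpha u},\qquad \tII=\frac{H}{2\alpha\sqrt{\pi u}}.
\]

The $i$-th statistic $S_{n,i}$ is a function of $X_1,\ldots,X_n$, and $P_{n,i}$ is a nonrandom, nonincreasing function of $S_{n,i}$. The \emph{exact} $p$-value is obtained from the function $x\mapsto\Pr(S_{n,i}\ge x)$.

We state the results for $T_n$ and one-sided $p$-values. The CCT and HCCT use the transformations $h_C(p)=\cot(\pi p)$ and $h_{HC}(p)=\cot(\pi p/2)$, which satisfy
\begin{equation}\label{eq:transf}
h_C(p)\le\frac1{\pi p},\qquad 0\le\frac2{\pi p}-h_{HC}(p)\le1 .
\end{equation}
Doubled two-sided $p$-values can be handled by listing both one-sided tests, because $\{2\min(p,1-p)\}^{-1}$ is within $1$ of $\{p^{-1}+(1-p)^{-1}\}/2$.

\section{Main Results}

Section~3.1 gives two inequalities for mixtures of likelihood ratios. Section~3.2 applies them to combination tests, and Section~3.3 shows that the resulting critical values cannot be lowered.

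\subsection{Two General Inequalities}

A \emph{likelihood path} is a family of positive variables $q_j(r)=q_j(r,X_j)$, for $0\le r\le1$ and $1\le j\le n$, with $Eq_j(r)=1$ and with bounded continuous derivatives in $r$. The product $\Lambda(r)=\prod_jq_j(r)$ is the likelihood ratio of another law under which the observations are independent. The path has \emph{step} at most $\epsilon$ and \emph{bending} at most $\beta$ if, for all $r$,
\[
\max_j|q_j(r)-1|\le\epsilon,\qquad
\sum_{j=1}^nE\{rq_j'(r)-q_j(r)+1\}^2\le\beta^2 .
\]
The bending vanishes when $q_j(r)-1$ is proportional to $r$. A \emph{path mixture} is a variable
\[
Y=\int\!\!\int_0^1 2r\Lambda(r)\,dr\,d\varpi ,
\]
where $\varpi$ is a probability measure on a measurable family of paths. Thus $EY=1$.

The link with $p$-values is the relation $1/\{1-\Phi(x)\}\sim\int_0^\infty\lambda e^{\lambda x-\lambda^2/2}\,d\lambda$ as $x\to\infty$. It suggests that a reciprocal $p$-value is close to a multiple of a path mixture. A weighted average of path mixtures is again a path mixture, however they depend on one another. This is why no joint condition will be needed.

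\begin{theorem}[Tails of path mixtures]\label{thm:markov}
For each $n$, let $Y$ be a mixture of paths with step at most $\epsilon$ and bending at most $\beta$. Suppose that $\epsilon\to0$ and $s\to\infty$.
\begin{itemize}
\item[(a)] If $\beta=o(\sqrt s)$, then $\Pr(Y>e^s)\le\{1+o(1)\}\,e^{-s}/s$.
\item[(b)] For arbitrary $\beta$, $\Pr(Y>e^s)\le\{1+o(1)\}\,e^{-s}/(2\sqrt{\pi s})$.
\end{itemize}
\end{theorem}

Part (b) is an inequality of the type conjectured by \citet{talagrand} on the discrete cube. The Gaussian analogue is due to \citet{eldanlee} and \citet{lehec}, from whom we borrow the use of an adapted drift. \citet{gmrs} found the sharp Gaussian bound for log-convex densities. \citet{chen} proved the cube conjecture up to an iterated logarithm. Preprints of 2026 by Lu, Guo and Fang and by Shaposhnikov, which we have not been able to consult, are reported to remove that factor, and their arguments may overlap with our proof of (b). We claim no priority for the order $s^{-1/2}$. What is needed here is the exact constant on general product spaces.

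Part (a) is related to Talagrand's stronger estimate, in the same paper, for an average of convolution operators. Its proof adapts the level-set comparison method of \citet{talenti}. The tolerance $\beta=o(\sqrt s)$ is what locates the phase transition.

\subsection{Validity under Marginal Conditions}

Let $t$ be the critical value in use. We impose three conditions.

\begin{itemize}
\item[(C1)] For some $\delta_n\to0$ with $\delta_nt\to\infty$,
\[
\max_{i\le d}\ \sup_{\delta_nt\le y\le2dt/c_0}\big|\,y\Pr(1/P_{n,i}>y)-1\big|\longrightarrow0 .
\]
\end{itemize}

This is the marginal condition (A1) of \citet{yx} for the reciprocal transformation, on a slightly shorter range.

\begin{itemize}
\item[(C2)] There are fixed $m$ and $K$, and a sequence $L=L_n$, such that the following holds for each $i$. The statistic is $S_{n,i}=\psi_i(W_i)$, where $W_i=\sum_j\zeta_{ij}$ has dimension at most $m$, each $\zeta_{ij}$ is a function of $X_j$, and
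\[
E\zeta_{ij}=0,\qquad\Cov(W_i)=I,\qquad
E\big(|\zeta_{ij}|^2e^{|\zeta_{ij}|/L}\big)\le K\,E|\zeta_{ij}|^2 .
\]
The measurable function $\psi_i$ satisfies $\psi_i(0)=0$ and $|\nabla\psi_i(0)|=1$. On $\{|w|\le1/L\}$ it is twice continuously differentiable, with $\|\nabla^2\psi_i\|\le L$.
\end{itemize}

Condition (C2) is the smooth function model, and typically $L\asymp n^{-1/2}$. It covers the weighted sums in Condition (A4) of \citet{yx}, with $L$ proportional to the largest coefficient. It covers the studentized mean of bounded i.i.d.\ variables $\xi_j$ when the covariance matrix of $(\xi_j,\xi_j^2)$ is uniformly nondegenerate. It also covers the Cochran--Armitage trend statistic under i.i.d.\ sampling when the cell probabilities are bounded away from zero.

\begin{itemize}
\item[(C3)] Either $|\zeta_{ij}|\le L$ for all $i,j$ and $L^2H\to0$, or $L\to0$ and $L^2H\log^2(1/L)\to0$.
\end{itemize}

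For bounded data with $L\asymp n^{-1/2}$, Condition (C3) says that $\log(d/\alpha)=o(n)$. None of the three conditions involves two different tests.

\begin{theorem}[Validity under arbitrary dependence]\label{thm:valid}
Assume Conditions (C1)--(C3).
\begin{itemize}
\item[(a)] If $LH=o(\sqrt u)$ and $t\sim\tI$, then $\limsup\Pr(T_n>t)/\alpha\le1$.
\item[(b)] If $t\sim\tII$, then $\limsup\Pr(T_n>t)/\alpha\le1$.
\item[(c)] If $\log d=o(u)$ and $t\sim1/\alpha$, then $\Pr(T_n>t)/\alpha\to1$.
\end{itemize}
For exact $p$-values, Condition (C1) follows from (C2) and (C3) in each case.
\end{theorem}

Part (c) gives the tail equivalence of \citet{yx} for the HMP without their joint-tail condition, provided that $d=t^{o(1)}$. Duplicated and nearly duplicated tests are allowed. A related insensitivity to correlation was found by \citet{chan} for average likelihood ratio statistics in spatial scanning. In the polynomial regime $d=O(\alpha^{-\eta})$, part (a) shows that a correction by the factor $1+\eta$ suffices, in place of the factor $\log d$ needed for arbitrary copulas.

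\begin{corollary}[Cauchy and half-Cauchy tests]\label{cor:cauchy}
Parts (a)--(c) of Theorem~\ref{thm:valid} hold for the test that rejects when $\sum_iw_ih_{HC}(P_{n,i})>2t/\pi$. In each of the three cases, the test that rejects when $\sum_iw_ih_C(P_{n,i})>t/\pi$ has size at most $\{1+o(1)\}\alpha$.
\end{corollary}

\subsection{Sharpness and the Phase Transition}

Take equal weights and exact $p$-values. Let $\mathcal M_n$ be the class of all models with $d$ tests that satisfy (C2) with $m=2$, $K=e$ and $|\zeta_{ij}|\le L=C_*/\sqrt n$. Here $C_*$ is a sufficiently large absolute constant. Let $\mathcal S_n\subset\mathcal M_n$ be the subclass of standardized sums, in which $W_i$ is scalar and $S_{n,i}=W_i$.

\begin{theorem}[Worst-case size]\label{thm:sharp}
Suppose that $\alpha\to0$ and $\log(d/\alpha)=o(n)$.
\begin{itemize}
\item[(a)] If $\log d=o(\sqrt{nu})$ and $t\sim\tI$, then
\[
\sup_{\mathcal M_n}\Pr(T_n>t)\sim\sup_{\mathcal S_n}\Pr(T_n>t)\sim\alpha .
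\]
\item[(b)] If $(\log d)/\sqrt{nu}\to\infty$ and $t\sim\tII$, then $\sup_{\mathcal M_n}\Pr(T_n>t)\sim\alpha$.
\item[(c)] Under the assumptions of (b), there are models in $\mathcal S_n$ whose pairwise correlations tend to zero uniformly and for which $\liminf\Pr(T_n>t)/\alpha>0$.
\end{itemize}
\end{theorem}

Multiplying $\alpha$ by a constant divides $\tI$ and $\tII$ asymptotically by that constant. Hence (a) and (b) prove \eqref{eq:main}. Applying (b) and (c) at the level $\alpha\sqrt u/(2\sqrt\pi)$ gives the transition for sums:
\[
\sup_{\mathcal S_n}\frac{\Pr(T_n>\tI)}{\alpha}\ 
\begin{cases}
\to1,&\text{if }\log d\ll\sqrt{nu},\\
\asymp\sqrt{\log(1/\alpha)},&\text{if }\log d\gg\sqrt{nu}.
\end{cases}
\]

The location of the transition has a simple explanation. The smallest relevant $p$-values correspond to exponential tilts of size $\sqrt{2H}$, and the path of these tilts has bending of order $H/\sqrt n$. A rejection region of probability $\alpha$ lies at distance about $\sqrt{2u}$ from the null. A nearly straight path must cross its boundary quickly. Once the bending exceeds $\sqrt u$, the path can turn and run along the boundary, so that $p$-values of many magnitudes contribute to the same rejection.

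The extremal model in (a) has a single common factor; its Gaussian counterpart was studied at fixed levels by \citet{ota}. The statistic used in (b) is nonlinear and depends on $n$, $d$ and $\alpha$. The sums in (c) have a common factor that affects both their conditional means and their conditional variances.

\section{Explicit Rates under Asymptotic Calibration}

We now consider two calibrations that can be used without knowing the null distribution of the data.

\subsection{Gaussian Calibration}

\begin{corollary}[Asymptotically Gaussian statistics]\label{cor:gauss}
Let $P_{n,i}=1-\Phi(S_{n,i})$. If Condition (C2) holds and $LH^{3/2}\to0$, then $\limsup\Pr(T_n>\tI)/\alpha\le1$. If in addition $\log d=o(u)$, then $\Pr(T_n>1/\alpha)\sim\alpha$.
\end{corollary}

For weighted sums, $LH^{3/2}\to0$ is the moderate deviation condition in Theorem~3 of \citet{yx}. Throughout that range, their joint-tail assumption can be dropped for the HMP at the cost of the factor $1+(\log d)/u$.

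\subsection{Empirical Likelihood with Chi-Square Calibration}

Fix $\nu\ge1$, and let $\zeta_{ij}\in\mathbb R^\nu$ be a function of $X_j$ that has mean zero under the null. The empirical likelihood statistic \citep{owen} is
\[
S_{n,i}=2\sup_\theta\sum_{j=1}^n\log(1+\theta^\top\zeta_{ij}),
\]
where the supremum is over those $\theta$ for which all logarithms are defined. It is invariant under invertible linear maps of the $\zeta_{ij}$. We may therefore normalize so that $\Cov(\sum_j\zeta_{ij})=I$, and the user need not know this covariance.

\begin{theorem}[No transition for empirical likelihood]\label{thm:el}
Let $P_{n,i}=1-F_{\chi^2_\nu}(S_{n,i})$. Suppose that the normalized variables satisfy $|\zeta_{ij}|\le L$, and that $L^2H\to0$. Then $\limsup\Pr(T_n>\tI)/\alpha\le1$ under arbitrary dependence between the tests.
\end{theorem}

The reason is that empirical likelihood is an ordinary likelihood for the tilts $1+\theta^\top\zeta_{ij}$, as in the dual likelihood of \citet{mykland}. These paths have no bending.

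\section{Conclusion}

For smooth statistics computed from a shared independent sample, marginal accuracy is enough to calibrate the harmonic mean test at small levels. The cost of unknown dependence is given by \eqref{eq:main}. It changes order at $\log d\asymp\sqrt{n\log(1/\alpha)}$, and past that point it depends on which component statistics are used.

All results are asymptotic and require $\alpha\to0$. We have not determined the worst case inside the critical window $\log d\asymp\sqrt{nu}$, or the constant for standardized sums in the second phase. For the CCT we have proved only upper bounds.

\appendix

\section{Proof of Theorem~\ref{thm:markov}}

In the appendices, $c$ and $C$ are positive constants that do not depend on $n$, and $\eta\in(0,1/4)$ is fixed before $n\to\infty$. We use two standard facts about a martingale $N$ that starts at zero and has increments bounded by $1$.
\begin{itemize}
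\item If its predictable variance is at most $\sigma^2$, then $\Pr(|N|>x)\le2\exp\{-x^2/(2\sigma^2+2x)\}$ \citep{freedman}.
\item If its predictable variance equals a constant $\sigma^2\to\infty$, then $N/\sigma$ converges in law to $\mathcal N(0,1)$ \citep[Chapter~3]{hh}.
\end{itemize}

In this appendix $t=e^s$. Write $d\Pi=2r\,dr\,d\varpi$, so that $Y=\int\Lambda\,d\Pi$. The symbols $E_j$, $\Var_j$ and $\Cov_j$ refer to integration over $X_j$ alone. Note that $|Y/E_jY-1|\le\epsilon$.

\begin{lemma}\label{lem:drift}
There are variables $M_j=M_j(X_1,\ldots,X_j)$ with $E_jM_j=0$, $|M_j|\le\epsilon$ and $\sum_jE_jM_j^2\le2s$, whose sum $M$ satisfies
\[
tE(Mg)\ge\{2-o(1)\}\,s\,tE(g)-o(1)
\]
uniformly over random variables $0\le g\le\min\{1,(Y/t)^2\}$.
\end{lemma}

\begin{proof}
Let $Y_j=E(Y\mid X_1,\ldots,X_j)$ and $M_j^0=Y_j/Y_{j-1}-1$. The ratio is a weighted average of values of $q_j$, so $|M^0_j|\le\epsilon$. The variable $v_j=E_j(M_j^0)^2$ depends only on $X_1,\ldots,X_{j-1}$. Set
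\[
M_j=M_j^0\,\one\{v_1+\cdots+v_j\le2s\},\qquad V=\sum_jE_jM_j^2\le2s .
\]

Let $Q$ be the law with density $Y$. Under $Q$, the conditional density of $X_j$ given the past is $1+M_j^0$. The conditional means of $M_j$ and $\log(1+M_j)$ are therefore $E_jM_j^2$ and $\{1/2+O(\epsilon)\}E_jM_j^2$. Both conditional variances are at most $2E_jM_j^2$. By Freedman's inequality, outside an event $\mathcal B$ with $Q(\mathcal B)\le4e^{-c\sqrt s}$,
\[
M\ge V-s^{3/4},\qquad\sum_j\log(1+M_j)\le(1/2+C\epsilon)V+s^{3/4}.
\]
Either $V\ge2s-\epsilon^2$, or no term was removed and the last sum equals $\log Y$. Hence $M\ge\{2-o(1)\}s$ outside $\mathcal B\cup\mathcal D$, where $\mathcal D=\{\log Y<s-s^{3/4}\}$.

Finally, $tg\le Y$ everywhere, $tg\le Ye^{-s^{3/4}}$ on $\mathcal D$, and $E_QM^2\le Cs^2$. Thus
\[
tE\{(|M|+2s)g;\,\mathcal B\cup\mathcal D\}\le Cs\{Q(\mathcal B)^{1/2}+e^{-s^{3/4}}\}=o(1).\qedhere
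\]
\end{proof}

\begin{proof}[Proof of part (b)]
Let $A=\{Y>t\}$. For a given $j$, a star indicates that $X_j$ has been replaced by an independent copy, and $E^*$ integrates over that copy. Exchangeability gives
\[
E(\one_AM_j)=E\{(M_j-M_j^*)_+(\one_A-\one_{A^*})\}.
\]
By the definition of $A$, we have $t(\one_A-\one_{A^*})\le Y(\one_A-\one_{A^*})$. Using exchangeability again,
\[
tE(\one_AM_j)\le E\big[\one_A\{(M_j-M_j^*)_+Y-(M_j-M_j^*)_-Y^*\}\big]
=\int E(\Lambda\one_AN_j)\,d\Pi,
\]
where
\[
N_j=E^*\{(M_j-M_j^*)_+-(M_j-M_j^*)_-\,q_j^*/q_j\}.
\]

The variable $N_j$ depends only on $X_1,\ldots,X_j$, and $E_j(q_jN_j)=0$ by symmetry. Moreover, $|N_j-M_j|\le C\epsilon(|M_j|+E_j|M_j|)$. So under the law with density $\Lambda$, the sum $N=\sum_jN_j$ is a martingale. Its increments are $O(\epsilon)$, and its predictable variance is at most $\sigma^2=2s(1+C\epsilon)$.

Append conditionally symmetric increments, bounded by $1$, until the predictable variance equals $\sigma^2$. By Jensen's inequality this does not decrease the mean of $N_+$. The martingale central limit theorem and the bound on second moments give
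\[
E(\Lambda N_+)\le\{1+o(1)\}\sigma/\sqrt{2\pi},
\]
uniformly over paths and $r$. Therefore $tE(\one_AM)\le\{1+o(1)\}\sqrt{s/\pi}$. Lemma~\ref{lem:drift} with $g=\one_A$ completes the proof.
\end{proof}

\begin{proof}[Proof of part (a)]
\emph{Step 1: an identity along the paths.} Put
\[
\bar\Lambda(r)=\int\Lambda(r)\,d\varpi,\qquad e_j=rq_j'-q_j+1,\qquad R_j=\int e_j\frac{\Lambda}{q_j}\,d\Pi .
\]
Since $r\Lambda'=\sum_j(q_j-1+e_j)\Lambda/q_j$, integration by parts in $r$ yields
\begin{equation}\label{eq:id}
\sum_j(Y-E_jY)+\sum_jR_j=2\bar\Lambda(1)-2Y .
\end{equation}
We have $E_jR_j=0$, and the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:R}
\sum_j\Var_jR_j\le\sum_j(E_jY)\int E(e_j^2)\frac{\Lambda}{q_j}\,d\Pi\le(1-\epsilon)^{-2}\beta^2Y^2 .
\end{equation}

\emph{Step 2: smooth test functions.} Fix $k\ge2$ and define
\[
g_s(y)=\frac{y^k}{y^k+t^k},\qquad \rho(y)=yg_s'(y)=-\partial_sg_s(y),\qquad
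h(y)=t\int_0^y\frac{\rho(x)}{x^2}\,dx .
\]
The function $h$ depends only on $y/t$. It increases from $0$ to $c_k=(\pi/k)/\sin(\pi/k)$, and $c_k\downarrow1$ as $k\to\infty$. Let $\Gamma=Y^{-2}\sum_j\Var_jY$ and
\[
\Psi(s)=tEg_s(Y),\qquad D(s)=tE\rho(Y),\qquad J(s)=tE\{\rho(Y)\Gamma^{1/2}\}.
\]
Then $\Psi\le1$ and $\Psi'=\Psi-D$.

Changing one observation multiplies $g_s'(Y)$ and $h'(Y)$ by $1+O(k\epsilon)$. Writing covariances in terms of two independent copies of $X_j$, we obtain, for $\phi\in\{g_s,h\}$,
\begin{align*}
\Var_j\phi(Y)&=\{1+o(1)\}\phi'(Y)^2\Var_jY,\\
\Cov_j\{\phi(Y),Y\}&=\{1+o(1)\}\phi'(Y)\Var_jY .
\end{align*}
Multiply \eqref{eq:id} by $h(Y)$ and take expectations. Bound $\sum_j\Cov_j\{h(Y),R_j\}$ by the Cauchy--Schwarz inequality and \eqref{eq:R}. This gives
\begin{equation}\label{eq:flux}
\Big|\{1+o(1)\}\,tE\{\rho(Y)\Gamma\}-2E\big[h(Y)\{\bar\Lambda(1)-Y\}\big]\Big|\le2\beta J .
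\end{equation}
Since $J^2\le D\cdot tE\{\rho(Y)\Gamma\}\le D\{2c_k+o(1)+3\beta J\}$, it follows that
\begin{equation}\label{eq:Jup}
J\le\big[\{2c_k+o(1)\}D\big]^{1/2}+3\beta D .
\end{equation}
In the other direction, Lemma~\ref{lem:drift} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:Jlow}
\{2-o(1)\}s\Psi-o(1)\le t\sum_jE\Cov_j\{M_j,g_s(Y)\}\le\{1+o(1)\}\sqrt{2s}\,J .
\end{equation}

\emph{Step 3: choice of the threshold.} We claim that
\begin{equation}\label{eq:Psi}
\limsup s\Psi(s)\le c_k .
\end{equation}
It suffices to consider a subsequence on which $s\Psi(s)\ge1$. Let $s_*$ maximize $e^{\eta x}\Psi(x)$ over $x\le s$. Because $\Psi\le1$, we have $s_*\ge s-\eta^{-1}\log s$, so $s_*\sim s$. Also $\Psi(s_*)\ge\Psi(s)\ge1/s$. The derivative at the maximizer is nonnegative, so $D(s_*)\le(1+\eta)\Psi(s_*)$.

Apply \eqref{eq:Jup} and \eqref{eq:Jlow} at $s_*$. Since $\beta=o(\sqrt s)$,
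\[
\{1-o(1)\}\sqrt{2s}\,\Psi(s_*)\le\big[\{2c_k+o(1)\}(1+\eta)\Psi(s_*)\big]^{1/2}.
\]
Thus $s\Psi(s)\le(1+\eta)c_k+o(1)$, and \eqref{eq:Psi} follows because $\eta$ is arbitrary.

Finally, $\one\{Y>t\}\le(1+e^{-k\eta})g_{s-\eta}(Y)$. Hence $\limsup st\Pr(Y>t)\le c_ke^\eta(1+e^{-k\eta})$. Let $k\to\infty$ and then $\eta\to0$.
\end{proof}

The same identity gives the lower bound needed for exactness.

\begin{lemma}\label{lem:lower}
In the setting of Theorem~\ref{thm:markov}(a), let $a=a_n$ satisfy $2s/a^2\to\varrho\in(0,1)$. Suppose that $\sum_jE\{q_j(r)-1\}^2\le\{1+o(1)\}a^2$ uniformly over paths and $r$. Suppose also that, for each fixed $r\in(0,1]$, $a^{-2}\log Y\to r^2/2$ in probability under the law with density $\bar\Lambda(r)$. Then
\[
\liminf\,(a^2/2)\,e^s\Pr(Y>e^s)\ge\varrho .
\]
\end{lemma}

\begin{proof}
For $r^2\ne\varrho$ we have $E\{h(Y)\bar\Lambda(r)\}\to c_k\one\{r^2>\varrho\}$. Hence $E[h(Y)\{\bar\Lambda(1)-Y\}]\to c_k\varrho$. The argument for \eqref{eq:R}, with $q_j-1$ in place of $e_j$, gives $\Gamma\le\{1+o(1)\}a^2$. Since $\beta=o(a)$, inequality \eqref{eq:flux} implies $\liminf(a^2/2)D(s)\ge\varrho$.

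The same holds at $s+x$ for every fixed $x$. As $\Psi(s)=\int_0^\infty e^{-x}D(s+x)\,dx$, Fatou's lemma gives $\liminf(a^2/2)\Psi(s+\eta)\ge\varrho$. Now use \eqref{eq:Psi} and
\[
\one\{Y>t\}\ge g_{s+\eta}(Y)-2e^{-k\eta}g_s(Y).
\]
The lower limit in question is at least $e^{-\eta}\varrho-2e^{-k\eta}c_k/\varrho$. Let $k\to\infty$ and then $\eta\to0$.
\end{proof}

\section{Proofs of Theorem~\ref{thm:valid} and the Corollaries}

\subsection{The Path of a Smooth Statistic}

We omit the index $i$. All estimates are uniform in it. Let $\sigma_j^2=E|\zeta_j|^2$, so that $\sum_j\sigma_j^2\le m$. By (C2),
\begin{equation}\label{eq:mom}
E\big(|\zeta_j|^{2+p}e^{|\zeta_j|/(2L)}\big)\le CL^p\sigma_j^2\qquad(p=0,1,2),
\end{equation}
and in particular $\sigma_j\le CL$. Hence $\kappa(\theta)=\log Ee^{\theta^\top W}$ satisfies $\nabla^2\kappa(\theta)=I+O(L|\theta|)$ for $|\theta|\le c/L$. Write $\Lambda_\theta=\exp\{\theta^\top W-\kappa(\theta)\}$ and $v=\nabla\psi(0)$.

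For $0\le\lambda\le c_1/L$ with $c_1$ small, the map $\theta\mapsto\lambda\nabla\psi\{\nabla\kappa(\theta)\}$ is a contraction of the ball of radius $2c_1/L$. Let $\theta(\lambda)$ be its fixed point, and put
\[
\bar w(\lambda)=\nabla\kappa\{\theta(\lambda)\},\qquad x(\lambda)=\psi\{\bar w(\lambda)\},\qquad
\mathcal I(\lambda)=\theta(\lambda)^\top\bar w(\lambda)-\kappa\{\theta(\lambda)\}.
\]
This is the curve of dominating points familiar from saddlepoint theory \citep{jr}. Implicit differentiation gives
\begin{equation}\label{eq:der}
\begin{gathered}
\theta'=v+O(L\lambda),\qquad\bar w'=v+O(L\lambda),\\
x'=1+O(L\lambda),\qquad\mathcal I'=\lambda\{1+O(L\lambda)\}.
\end{gathered}
\end{equation}

Let $f(\lambda)=\sqrt{2\pi}\,\lambda e^{\mathcal I(\lambda)}$. If $0\le S\le x(c_1/L)$, define $\hat\lambda$ by $x(\hat\lambda)=S$ and set $F=f(\hat\lambda)$. Set $F=0$ below this range and $F=\infty$ above it. Then $F$ is a nondecreasing function of $S$. We first prove the theorem for
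\[
T^\circ=\sum_iw_iF_i .
\]

Put
\[
a^2=2(1+\eta)H,\qquad a_1^2=2(1+\eta/2)H,\qquad\gamma=aL\to0,\qquad b=u^{1/4}.
\]
Chernoff's bound, applied on a fine fixed net of directions, gives $\Pr(|W|>a_1)\le e^{-(1+\eta/3)H}$ for large $n$. Consequently,
\begin{equation}\label{eq:good}
\Pr\big(\max_i|W_i|>a_1\big)=o(\alpha).
\end{equation}
For $|W|\le2a$ and $0\le\lambda\le a$, it follows from \eqref{eq:der} that
\begin{equation}\label{eq:crude}
S=v^\top W+o(a),\qquad\log\Lambda_{\theta(\lambda)}=\lambda v^\top W-\lambda^2/2+o(H).
\end{equation}

Let $\mathsf n$ be the standard normal law conditioned on the ball of radius $3+3C_1a\gamma$, where $C_1$ is a large constant. Define
\[
G=\int_0^a\lambda\Lambda_{\theta(\lambda)}\,d\lambda,\qquad
\tilde G=\int\!\!\int_0^a\lambda\Lambda_{\theta(\lambda)+\tau}\,d\lambda\,\mathsf n(d\tau).
\]

\begin{lemma}\label{lem:comp}
Suppose that $|W|\le a_1$. If $S<x(b)$, then $F\le e^{o(u)}$ and $G\le e^{o(H)}$. If $S\ge x(b)$, then with $\Delta=W-\bar w(\hat\lambda)$,
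\[
G=F\exp\{o(1)+O(\gamma|\Delta|^2)\},\qquad|G-F|\le o(1)\,\tilde G .
\]
All error bounds are deterministic and uniform.
\end{lemma}

\begin{proof}
The first statement follows from \eqref{eq:der} and \eqref{eq:crude}. Let $S\ge x(b)$, and write $\hat\theta=\theta(\hat\lambda)$. Then $\hat\lambda\to\infty$, $a-\hat\lambda\to\infty$ and $|\Delta|\le3a$.

Since $\psi(W)=\psi\{\bar w(\hat\lambda)\}$, Taylor's theorem gives $|\nabla\psi\{\bar w(\hat\lambda)\}^\top\Delta|\le L|\Delta|^2/2$. Hence $|\hat\theta^\top\Delta|\le\gamma|\Delta|^2$ and $v^\top\Delta=O(\gamma|\Delta|)$. For $|\omega|=O(a)$, expanding $\kappa$ at $\hat\theta$ gives
\begin{equation}\label{eq:exp}
\log\Lambda_{\hat\theta+\omega}=\mathcal I(\hat\lambda)+\hat\theta^\top\Delta+\omega^\top\Delta-\{1+O(\gamma)\}|\omega|^2/2 .
\end{equation}
Take $\omega=\theta(\lambda)-\hat\theta=(\lambda-\hat\lambda)\{v+O(\gamma)\}$. The right side becomes
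\[
\mathcal I(\hat\lambda)-\{1+O(\gamma)\}(\lambda-\hat\lambda)^2/2+O(\gamma|\Delta|^2).
\]
Integration in $\lambda$ proves the formula for $G$. It follows that, for some constant $C_2$,
\[
|G-F|\le o(1)\,F\exp(|\Delta|+C_2\gamma|\Delta|^2).
\]

To bound $\tilde G$ from below, let $p=2+C_1\gamma|\Delta|$. Restrict the integral to $|\lambda-\hat\lambda|\le1$ and $|\tau-p\Delta/|\Delta||\le1$, using any direction if $\Delta=0$. This set of $\tau$ has $\mathsf n$-measure at least $ce^{-(p+1)^2/2}$. By \eqref{eq:exp},
\[
\tilde G\ge cF\exp\{(p-1)|\Delta|-C\gamma|\Delta|^2-Cp^2\},
\]
where $C$ does not depend on $C_1$. Since $p^2\le8+2C_1^2\gamma^2|\Delta|^2$, a sufficiently large $C_1$ gives $\tilde G\ge cF\exp(|\Delta|+C_2\gamma|\Delta|^2)$ for large $n$.
\end{proof}

With $\lambda=ra$, the variables $2G/a^2$ and $2\tilde G/a^2$ have the form of path mixtures. Their factors are $q_j=e^{\vartheta^\top\zeta_j}/Ee^{\vartheta^\top\zeta_j}$, where $\vartheta=\theta(\lambda)+\tau$. By \eqref{eq:mom} and Taylor's theorem, both
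\[
q_j-1-\vartheta^\top\zeta_j\qquad\text{and}\qquad\lambda\,\partial_\lambda q_j-\lambda\theta'(\lambda)^\top\zeta_j
\]
have $L^2$ norm $O(a^2L\sigma_j)$. Also $|\lambda\theta'(\lambda)-\vartheta|=O(1+a^2L)$. Therefore
\begin{equation}\label{eq:bend}
\beta=O(1+LH),\qquad\sum_jE(q_j-1)^2\le\{1+o(1)\}a^2 .
\end{equation}
In the bounded case of (C3), the step is $O(\gamma)\to0$.

In the unbounded case, define $\bar q_j$ like $q_j$, but with $\zeta_j$ replaced by $\zeta_j\one\{|\zeta_j|\le12L\log(1/L)\}$. These paths have step $O\{\gamma\log(1/L)\}\to0$. They satisfy \eqref{eq:bend}, by the same argument applied to the centered truncated variables. By (C2),
\[
\sum_jE\big\{e^{3a|\zeta_j|};\,|\zeta_j|>12L\log(1/L)\big\}\le CL^4,
\]
so $E|\prod_jq_j-\prod_j\bar q_j|\le\sum_jE|q_j-\bar q_j|\le CL^4$. The truncation thus changes $\sum_iw_iG_i$ and $\sum_iw_i\tilde G_i$ by $O(a^2L^4)=o(1)$ in $L^1$. As $t\ge\{1-o(1)\}/\alpha$, Markov's inequality shows that the change is $o(t)$ outside an event of probability $o(\alpha)$.

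Moreover, under any of the tilted laws of the $i$-th test, none of its summands is truncated with probability tending to one. On that event $\prod_j\bar q_j\sim\prod_jq_j$ uniformly in $\vartheta$. We may therefore use the truncated paths when applying Theorem~\ref{thm:markov} and Lemma~\ref{lem:lower}.

\subsection{The Theorem for $T^\circ$}

By \eqref{eq:good} and Lemma~\ref{lem:comp}, outside an event of probability $o(\alpha)$,
\[
T^\circ\le\sum_iw_i\{G_i+o(1)\tilde G_i\}+o(t)=\{1+\eta+o(1)\}HY+o(t),
\]
where $Y$ is a path mixture. For both $t\sim\tI$ and $t\sim\tII$, we have $\log(t/H)\sim u$.

In case (a), \eqref{eq:bend} gives $\beta=o(\sqrt u)$. Theorem~\ref{thm:markov}(a) then yields
\[
\Pr(T^\circ>t)\le\{1+\eta+o(1)\}\frac{H}{tu}+o(\alpha)=\{1+\eta+o(1)\}\alpha .
\]
In case (b), Theorem~\ref{thm:markov}(b) gives the same final bound. Since $T^\circ$ does not depend on $\eta$, parts (a) and (b) hold for $T^\circ$.

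In case (c), $H\sim u$. Then (C3) implies $LH=o(\sqrt u)$, and the upper bound follows from (a). For the lower bound, Lemma~\ref{lem:comp} gives, outside an event of probability $o(\alpha)$,
\[
T^\circ\ge\sum_iw_iG_i-o(1)\sum_iw_i\tilde G_i-o(t).
\]
By Theorem~\ref{thm:markov}(a), the middle term exceeds $\eta t$ with probability $o(\alpha)$.

It remains to apply Lemma~\ref{lem:lower} to $Y=2a^{-2}\sum_iw_iG_i$. Under the law with density $\Lambda_{i,\theta(ra)}$, we have $W_i=rav_i+o_P(a)$. By \eqref{eq:crude}, both $\log\Lambda_{i,\theta(ra)}$ and $\log G_i$ equal $r^2a^2/2+o_P(a^2)$. The ratio $Y/\Lambda_{i,\theta(ra)}$ has mean one under this law, which bounds $\log Y$ from above. The inequality $Y\ge2a^{-2}w_iG_i$, with $\log w_i=o(a^2)$, bounds it from below. So $\log Y=r^2a^2/2+o_P(a^2)$, uniformly in $i$.

Lemma~\ref{lem:lower} now applies with $\varrho=1/(1+\eta)$, and
\[
\liminf t\Pr(T^\circ>t)\ge\liminf t\Pr\Big\{\sum_iw_iG_i>(1+2\eta)t\Big\}\ge\frac1{(1+\eta)(1+2\eta)} .
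\]
Letting $\eta\to0$ proves (c) for $T^\circ$.

\subsection{Passing to the Given $p$-Values}

Apply (c) for $T^\circ$ with $d=1$ and $\alpha=1/y$. This shows that, uniformly in $i$,
\begin{equation}\label{eq:marg}
y\Pr(F_i>y)\to1\qquad\text{whenever }y\to\infty\text{ and }\log y=O(H).
\end{equation}
Since $f$ is continuous, the reciprocal of the exact $p$-value is $\{1+o(1)\}F_i$ when $F_i$ lies in such a range. By monotonicity, exact $p$-values satisfy (C1).

Now take any $p$-values satisfying (C1), and let $y_-=\delta_nt$ and $y_+=2dt/c_0$. The events $\{1/P_{n,i}>y\}$ and $\{F_i>y'\}$ are given by upper half-lines for $S_{n,i}$, so they are nested. Comparing their probabilities shows that, for large $n$ and all $y\in[y_-,y_+]$,
\[
\{F_i>(1+\eta)y\}\subset\{1/P_{n,i}>y\}\subset\{F_i>(1-\eta)y\}.
\]
Hence
\[
F_i\ge(1-\eta)\min(1/P_{n,i},\,y_+)-y_-,\qquad
1/P_{n,i}\ge\min\{F_i/(1+\eta),\,y_+\}-y_- .
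\]
Because $w_iy_+\ge2t$ and $y_-=o(t)$, for large $n$,
\begin{equation}\label{eq:transfer}
\begin{gathered}
\{T^\circ>(1+3\eta)t\}\subset\{T_n>(1+\eta)t\},\\
\{T_n>t\}\subset\{T^\circ>(1-2\eta)t\}.
\end{gathered}
\end{equation}
Apply the results for $T^\circ$ at the levels $\alpha/(1+3\eta)$ and $\alpha/(1-2\eta)$, and let $\eta\to0$. This proves Theorem~\ref{thm:valid}. Corollary~\ref{cor:cauchy} follows from \eqref{eq:transf} and \eqref{eq:transfer}.

For Corollary~\ref{cor:gauss}, the assumption $LH^{3/2}\to0$ implies both (C3) and $LH=o(\sqrt u)$. By \eqref{eq:der}, it also gives $f(\lambda)[1-\Phi\{x(\lambda)\}]\to1$ whenever $\lambda\to\infty$ and $\lambda=O(\sqrt H)$. Thus (C1) follows from \eqref{eq:marg}.\qed

\section{Proof of Theorem~\ref{thm:sharp}}

Theorem~\ref{thm:valid} holds along every sequence of models, which gives the upper bounds. By \eqref{eq:transfer}, it suffices to prove the lower bounds for $T^\circ$.

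Let $U_j$ and $V_{ij}$ be independent symmetric signs, and put
\[
Z=n^{-1/2}\sum_jU_j,\qquad Z_i=n^{-1/2}\sum_jV_{ij},\qquad\kappa_0(\mu)=n\log\cosh(\mu/\sqrt n).
\]
The observation $X_j$ consists of all signs with index $j$. Let $I_0$ be the Legendre transform of $\kappa_0$.

\subsection{One Common Factor: Parts (a) and (b)}

Let $\alpha'$ be a fixed multiple of $\alpha$. Define $\mu_0$ and $z_0=\kappa_0'(\mu_0)$ by $\sqrt{2\pi}\,\mu_0e^{I_0(z_0)}=1/\alpha'$. Then $\mu_0\sim\sqrt{2u}$. Applying \eqref{eq:marg} to $Z$ gives $\Pr(z_0<Z\le z_0+1)\sim\alpha'$.

Suppose that $W_i$ is a linear function of $(Z_i,Z)$, and that this function and $\psi_i$ do not depend on $i$. Then
\[
\Lambda_{i,\theta(\lambda)}=e^{\mu(\lambda)Z-\kappa_0\{\mu(\lambda)\}}D_i(\lambda)
\]
for some function $\mu$. The $D_i(\lambda)$ are i.i.d., have mean one, and are independent of $Z$. Fix $A>0$, and let $\mathcal J$ be an interval on which
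\[
\eta\le\lambda^2/(2H)\le1-\eta,\qquad|\mu(\lambda)-\mu_0|\le A .
\]
We claim that, with probability at least $\{1-o(1)\}\alpha'$,
\begin{equation}\label{eq:factor}
T^\circ\ge\frac{1-o(1)}{\alpha'\mu_0}\int_{\mathcal J}\lambda\,\varphi\{\mu(\lambda)-\mu_0\}\,d\lambda .
\end{equation}

To prove this, condition on $Z\in(z_0,z_0+1]$. Let $\mathcal G_i$ be the event that $|W_i|\le a_1$, $S_{n,i}\ge x(b)$ and $|\Delta_i|\le\gamma^{-1/4}$. On this event $F_i\sim G_i$, by Lemma~\ref{lem:comp}.

For $\lambda\in\mathcal J$, tilt the conditional law by $D_i(\lambda)$. Then $W_i=\bar w(\lambda)+O_P(1)$, so $\mathcal G_i$ has probability tending to one. By \eqref{eq:crude},
\[
\log D_i(\lambda)=\lambda^2/2-u+o_P(H)\le\log d-\eta H+o_P(H).
\]
Under the untilted conditional law, the average
\[
\frac1d\sum_iD_i(\lambda)\,\one\{\mathcal G_i,\ D_i(\lambda)\le de^{-\eta H/2}\}
\]
therefore has mean tending to one and variance at most $e^{-\eta H/2}$. It converges to one in $L^1$, uniformly in $\lambda$ and $Z$.

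Finally, $\kappa_0''\le1$ implies $e^{\mu Z-\kappa_0(\mu)}\ge\varphi(\mu-\mu_0)/(\alpha'\mu_0)$ for $\mu\ge0$ and $Z\ge z_0$. Integrating over $\mathcal J$ proves \eqref{eq:factor}.

\emph{Part (a).} Let $\rho=u/\{(1-2\eta)H\}$. If $\rho\ge1$, then $\tI\le1/\{(1-2\eta)\alpha\}$. Taking all statistics equal to $Z$ gives size at least $\{1-2\eta-o(1)\}\alpha$.

If $\rho<1$, take $S_{n,i}=\sqrt{1-\rho}\,Z_i+\sqrt\rho\,Z$. Then $\mu(\lambda)=\sqrt\rho\,\lambda$, and $\mathcal J=\{\lambda:|\mu(\lambda)-\mu_0|\le A\}$ is admissible for large $n$. The right side of \eqref{eq:factor} equals
\[
\{1-o(1)\}(1-2\eta)\{2\Phi(A)-1\}\frac{H}{\alpha'u}.
\]
For any fixed $\alpha'/\alpha<1$, this exceeds $(1+3\eta)t$ once $\eta$ is small and $A$ is large. Part (a) follows.

\emph{Part (b).} Since $H\gg\sqrt{nu}$, we can choose $y_0$ with $\mu_0\sqrt n\ll y_0^2\ll H$. Then $\mu_0\ll y_0$. Let $g(y)=\operatorname{sgn}(y)\sqrt{2I_0(y)}$. This function has the form $\sqrt n\,g_1(y/\sqrt n)$, where $g_1$ is smooth on $(-1,1)$ and $g_1'(0)=1$.

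Fix a smooth function $\chi(y,z)$ with values in $[0,1]$ and bounded derivatives. Require it to equal $1$ on $\{y\ge2,|z|\le1\}$ and to vanish outside $\{y>1,|z|<2\}$. Take $W_i=(Z_i,Z)$ and
\[
\psi(y,z)=g(y)+\chi(y/y_0,z/y_0)\Big[\{g(y)^2+2\mu_0z\}^{1/2}-g(y)\Big].
\]
For $|y|\le\sqrt n/2$, on the support of the cutoff, the derivatives of order $p\le2$ of the bracket are $O(\mu_0/y_0^p)$. So $\|\nabla^2\psi\|\le C/\sqrt n$ for $|y|\le\sqrt n/2$, with an absolute constant $C$. The model belongs to $\mathcal M_n$.

At a point $w=(y,z_0)$ with $y\ge2y_0$, we have
\[
\psi(w)\nabla\psi(w)=(I_0'(y),\mu_0)=(\nabla\kappa)^{-1}(w).
\]
This vector is the fixed point $\theta(\lambda)$ for $\lambda=\psi(w)$. Hence $\mu(\lambda)=\mu_0$ for $3y_0\le\lambda\le a$. With $\mathcal J=\{\lambda>0:\eta\le\lambda^2/(2H)\le1-\eta\}$, the right side of \eqref{eq:factor} is
\[
\{1-o(1)\}(1-2\eta)\frac{H}{2\alpha'\sqrt{\pi u}} .
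\]
Part (b) follows as before.

\subsection{Standardized Sums: Part (c)}

Here $u=o(H)$ and $\log d\sim H$.

\emph{Step 1: the model.} Put
\[
N=\lceil\sqrt u\,\rceil,\qquad b_0=\sqrt{u/H}\to0,\qquad b_1=4\sqrt{nu}/H\to0 .
\]
Choose $N$ disjoint blocks of $n_1=\lfloor n/N\rfloor$ observations. Index the tests by $i=(i_0,i_1,\ldots,i_N)$ with $1\le i_l\le d_l$. The $d_l$ are chosen below. With further independent signs $V'_{kj}$, define, for $j$ in block $l$,
\[
\xi_{ij}=4b_0U_j+\sqrt{1-b_1U_j}\;V_{ij}+b_0V'_{i_lj}.
\]
Omit the last term for observations outside the blocks. Let $S_{n,i}=\sum_j\xi_{ij}/\sigma$, where $\sigma^2\sim n$ is the variance of the sum. For large $n$ the summands satisfy $|\xi_{ij}|\le2$, and all pairwise correlations are at most $17u/H$.

Parametrize the tilt by $\lambda=\sigma\tau$, where $\tau=z\sqrt{H/n}$ and $z\in[1.05,1.1]$. Write $\Lambda_i(z)$ for the corresponding likelihood ratio of the $i$-th test. Let $\mathcal F$ be generated by the $U_j$ and $V'_{kj}$. The average of $E\{\Lambda_i(z)\mid\mathcal F\}$ over $i$ is
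\[
\Lambda^c(z)=e^{\mu Z-\kappa_0(\mu)}\prod_{l=1}^N\bar\Lambda_l,\qquad
\bar\Lambda_l=\frac1{d_l}\sum_{k=1}^{d_l}\Lambda_{lk},\qquad
\Lambda_{lk}=\prod_{j\in\text{block }l}\frac{e^{b_0\tau V'_{kj}}}{\cosh(b_0\tau)},
\]
where
\[
\mu=\mu(z)=\sqrt n\Big\{4b_0\tau-\frac12\log\frac{\cosh(\tau\sqrt{1+b_1})}{\cosh(\tau\sqrt{1-b_1})}\Big\}.
\]
The subtracted term has second derivative $b_1\{1+O(\tau^2)\}$ in $\tau$. Hence $\mu(z)/\sqrt u\to4z-2z^2$ in $C^2[1.05,1.1]$.

Let $A_0(z)$ and $A_1(z)$ be the means of $\mu Z-\kappa_0(\mu)$ and $\log\Lambda_{l1}$ under their own tilted laws. With $k_1(y)=y\tanh y-\log\cosh y$, they equal $nk_1(\mu/\sqrt n)$ and $n_1k_1(b_0\tau)$. So, again in $C^2$,
\[
A_0(z)/u\to2(2z-z^2)^2,\qquad NA_1(z)/u\to z^2/2 .
\]

\emph{Step 2: choice of the $d_l$.} We choose them so that $\log\Lambda^c(z)$ has nearly the same tilted mean for every $z$. On the range $[y_1,y_2]$ of $A_1$, define $\phi$ by $\phi\{A_1(z)\}=-A_0(z)$. Then $y_1\asymp y_2\asymp\sqrt u$, and
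\[
\phi'\{A_1(z)\}/N\to8(z-1)(2-z)\qquad\text{in }C^1 .
\]
The limit increases from $0.38$ to $0.72$ and has positive derivative. Thus $0<\phi'<N$ and $0<\phi''\le C$ for large $n$.

Extend $\phi'$ continuously to the real line. Make it $0$ on $(-\infty,0]$, linear on $[0,y_1]$ and on $[y_2,2y_2]$, and equal to $N$ on $[2y_2,\infty)$. It remains nondecreasing with Lipschitz constant $O(1)$. For $1\le l\le N$, let
\[
\ell_l=\min\{y:\phi'(y)=l\},\qquad d_l=\lceil e^{\ell_l}\rceil .
\]
Then $\sum_{l=1}^N\log d_l=O(u)$. Uniformly in $y\in\mathbb R$,
\begin{equation}\label{eq:kinks}
\sum_{l=1}^N(y-\log d_l)_+=\int_0^y\lfloor\phi'\rfloor+O(N)=\phi(y)+s_0+O(\sqrt u),
\end{equation}
where $s_0=-\phi(0)$. Since $A_0(1.05)\le s_0\le A_0(1.05)+Ny_1$, we have $1.9u\le s_0\le3u$ for large $n$.

\emph{Step 3: concentration.} Let $Q_z$ be the law with density $\Lambda^c(z)$. We show that
\begin{equation}\label{eq:conc}
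E_{Q_z}|\log\Lambda^c(z)-s_0|\le C\sqrt u .
\end{equation}
By symmetry, we may tilt block $l$ by $\Lambda_{l1}$ instead of $\bar\Lambda_l$. The variables $B_l=\log\Lambda_{l1}$ are then i.i.d., with mean $A_1(z)$ and variance $O(\sqrt u)$. We have
\[
(B_l-\log d_l)_+-\frac1{\bar\Lambda_l}\le\log\bar\Lambda_l\le(B_l-\log d_l)_++\frac1{d_l}\sum_{k\ge2}\Lambda_{lk},
\]
and both error terms have mean at most one.

The sum $\sum_l(B_l-\log d_l)_+$ has variance $O(u)$. By \eqref{eq:kinks} and the Lipschitz bound on $\phi'$, its mean is
\[
E\phi(B_1)+s_0+O(\sqrt u)=-A_0(z)+s_0+O(\sqrt u).
\]
The term $\mu Z-\kappa_0(\mu)$ has mean $A_0(z)$ and variance $O(u)$. This proves \eqref{eq:conc}.

Let $Y^c$ be the average of $\Lambda^c(z)$ with respect to the probability density proportional to $z$ on $[1.05,1.1]$. Under $Q_z$, the ratio $Y^c/\Lambda^c(z)$ has mean one. For a bound in the other direction, note that $\Lambda^c(z)$ is an average of product densities with Fisher information $O(u)$ in $z$. Hence
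\[
E|\Lambda^c(z')-\Lambda^c(z)|\le C\sqrt u\,|z'-z|.
\]
Restricting the average to $|z'-z|\le1/u$ shows that $Y^c\ge(c/u)\Lambda^c(z)$ with $Q_z$-probability tending to one.

Together with \eqref{eq:conc}, these bounds show that $|\log Y^c-s_0|\le C\sqrt u$ with probability at least $1/2$ under the law with density $Y^c$. Some unit interval $(s_1,s_1+1]$ in this range has probability at least $c/\sqrt u$ under that law. Therefore
\begin{equation}\label{eq:pigeon}
\Pr(Y^c>e^{s_1})\ge ce^{-s_1}/\sqrt u\qquad\text{for some }s_1\in[3u/2,\,4u].
\end{equation}

\emph{Step 4: reaching the level $\alpha$.} Use $k_0=\lfloor c_2He^{s_1}/t\rfloor$ independent copies of the model, where $c_2$ is a small constant. Then $k_0\asymp\alpha\sqrt u\,e^{s_1}\to\infty$ and $\log k_0=O(u)$. Take $d_0=\lfloor d/(k_0d_1\cdots d_N)\rfloor$. The copies supply $\{1-o(1)\}d$ tests. Let the remaining tests be independent standardized sums of signs, and omit their nonnegative contribution to $T^\circ$. Enlarge $\mathcal F$ to include all copies.

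Let $\mathcal G_i=\{\sqrt H/2\le S_{n,i}\le1.2\sqrt H\}$. For sums $\Delta_i=0$, so $F_i\sim G_i$ on $\mathcal G_i$ by Lemma~\ref{lem:comp}. By \eqref{eq:crude}, $\Lambda_i(z)\le e^{0.8H}$ on $\mathcal G_i$. By Chernoff's bound, $E\{\Lambda_i(z);\mathcal G_i^c\}\le e^{-cH}$.

The tests are conditionally independent given $\mathcal F$. So the average of $\Lambda_i(z)\one_{\mathcal G_i}$ differs from that of $E\{\Lambda_i(z)\mid\mathcal F\}$ by at most $e^{-cH}+C(e^{0.8H}/d)^{1/2}$ in $L^1$. The measure $\lambda\,d\lambda$ gives mass of order $H$ to our range of tilts. By Markov's inequality and $u=o(H)$, outside an event of probability $o(\alpha)$,
\[
T^\circ\ge\frac{c_3H}{k_0}\sum_{\text{copies}}Y^c-1,
\]
where $c_3>0$ is an absolute constant.

Choose $c_2=c_3/3$. If a single copy has $Y^c>e^{s_1}$, then the right side exceeds $2t$. By \eqref{eq:pigeon} and independence, this happens with probability at least
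\[
c\min\{1,\,k_0e^{-s_1}/\sqrt u\}\ge c'\alpha .
\]
Part (c) now follows from \eqref{eq:transfer}.\qed

\section{Proof of Theorem~\ref{thm:el}}

Define $a$, $a_1$, $\gamma$ and $b$ as in Appendix~B, and omit the index $i$. Consider the paths $q_j(r)=1+ra\,v^\top\zeta_j$, with $v$ uniform on the unit sphere of $\mathbb R^\nu$. They have step at most $\gamma$ and bending zero. Write $\ell(\theta)=\sum_j\log(1+\theta^\top\zeta_j)$, and let $\omega_\nu$ be the area of the sphere, with $\omega_1=2$. The corresponding path mixture, multiplied by $a^2/2$, is
\[
G=\omega_\nu^{-1}\int_{|\theta|\le a}|\theta|^{2-\nu}e^{\ell(\theta)}\,d\theta .
\]

Bernstein's inequality, applied to each entry, gives
\[
\Pr\Big(\Big\|\sum_j\zeta_j\zeta_j^\top-I\Big\|>\sqrt\gamma\Big)\le Ce^{-c\gamma/L^2}=Ce^{-ca^2/\gamma}=o(\alpha/d).
\]
Combine this with \eqref{eq:good}. Outside an event of probability $o(\alpha)$, every test satisfies $|\nabla\ell(0)|\le a_1$ and $\nabla^2\ell=-I+o(1)$ on $\{|\theta|\le a\}$.

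The concave function $\ell$ then attains its maximum at a point $\hat\theta$ with $|\hat\theta|\le\{1+o(1)\}a_1$. On the ball,
\[
\ell(\theta)=S/2-\{1+o(1)\}|\theta-\hat\theta|^2/2 .
\]
Taking $\theta=0$ shows that $S=\{1+o(1)\}|\hat\theta|^2$. If $S\ge b^2$, integration near $\hat\theta$ gives
\[
G\ge\{1-o(1)\}\,\omega_\nu^{-1}(2\pi)^{\nu/2}S^{1-\nu/2}e^{S/2}=\frac{1-o(1)}{1-F_{\chi^2_\nu}(S)} .
\]
If $S<b^2$, the reciprocal $p$-value is $e^{o(u)}$.

Thus, outside an event of probability $o(\alpha)$, we have $T_n\le\{1+\eta+o(1)\}HY+o(\tI)$, where $Y$ is a path mixture with bending zero. Theorem~\ref{thm:markov}(a) gives $\limsup\Pr(T_n>\tI)/\alpha\le1+\eta$. Let $\eta\to0$.\qed

\end{document}
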